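# Exact Minimax Risk and Limiting Norms of Banded Sample Covariance Matrices from k-Dependent Normal Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations from a centered $p$-dimensional normal population whose covariance matrix has bandwidth $k\ge1$ and operator norm at most one. Suppose that $k=o(p)$ and $k+\log p=o(n)$. We prove that the minimax risk for estimating the covariance matrix in operator norm is asymptotic to $\sqrt{k/n}\,L(k^{-1}\log p)$ for an explicit function $L$, and that the banded sample covariance matrix attains it. The formula covers the transition at $k\asymp\log p$, from an error determined by the largest entry to an error determined by the semicircle law. Under corresponding growth conditions, we also obtain the exact minimax constant for exponentially decaying covariances and the limiting norm of Gaussian band matrices of logarithmic bandwidth. The proofs use a sharp nonlocal inequality with a soliton as extremal, exponential tilting, and a convexity bound for posterior distributions.

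## 1. Introduction and Main Results

When the coordinates of a random vector have a natural order, distant coordinates are often nearly independent. The informative part of the sample covariance matrix is then a band around its diagonal. Precise limit laws are available for the largest entries of this band, while the best attainable error in operator norm has been studied mainly up to constant factors. This paper determines the constant.

Let $X_1,\dots,X_n$ be a random sample from $N_p(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$. Write $\|\cdot\|$ for the operator norm, and set
$$
S=\frac1n\sum_{l=1}^nX_lX_l^{\top},\qquad B_k(A)=\big(a_{ij}1\{|i-j|\le k\}\big).
$$
The population is $k$-dependent exactly when $\Sigma=B_k(\Sigma)$.

The study of the largest entries of $S$ goes back to Jiang (2004). Dependent populations were treated by Cai and Jiang (2011), Fan and Jiang (2019), and Jiang and Pham (2023). Our starting point is the work of Zhang et al. (2024) on $k=1$, whose limit theorem for the entries inside the band has the following consequence.

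**Lemma 1.1** (Corollary 1.6 of Zhang et al., 2024)**.** *Let $\Sigma$ be tridiagonal with unit diagonal and adjacent entries $\rho_n$, where $\sup_n|\rho_n|<1/2$. If $p\to\infty$ and $\log p=o(n^{1/3})$, then*
$$
\sqrt{\frac{n}{(1+\rho_n^2)\log p}}\ \max_{i<p}\,(S_{i,i+1}-\rho_n)\xrightarrow{P}\sqrt2 .
$$

Those authors use largest entries to test for a prescribed tridiagonal matrix, and their Remark 1.14 raises the problem of wider bands. As the band widens, many moderate errors can together outweigh the largest one. We ask when this happens, how large the error of the whole band then is, and whether any other estimator does better.

The estimator $B_k(S)$ was analyzed by Bickel and Levina (2008). Cai et al. (2010) found optimal rates for covariances that decay away from the diagonal, with a stochastic error of order $\sqrt{(k+\log p)/n}$; see also Xiao and Bunea (2014). The corresponding random matrix is
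$$
W_{p,k}=B_k(G_p),
$$
where $G_p$ is symmetric with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

**Lemma 1.2** (see Bandeira and van Handel, 2016)**.** *For $1\le k\le p$, we have $E\|W_{p,k}\|\asymp\sqrt{k+\log p}$. If $k=o(p)$ and $\log p=o(k)$, then $E\|W_{p,k}\|\sim2\sqrt{2k}$.*

Here $\sim$ means that the ratio tends to one. The role of the scale $k\asymp\log p$ is also apparent in Bogachev et al. (1991), Sodin (2010), and Altschuler et al. (2024). To our knowledge, neither the limiting norm at this scale nor the exact minimax constant has been identified.

For $\kappa>0$, define
$$
\mu(\kappa)=\frac{\kappa}{\sinh2\kappa},\qquad
z(\kappa)=\frac1{\sqrt{\mu(\kappa)}}+2\sqrt{\mu(\kappa)},\qquad
\beta(\kappa)=\frac{\sinh^2\kappa}{2\kappa}+\frac{\tanh\kappa}{2}-\kappa. \tag{1.1}
$$
As $\kappa$ increases, $z(\kappa)$ increases from $2\sqrt2$ to $\infty$. By Lemma 3.5 below, $\beta(\kappa)$ increases from $0$ to $\infty$. Thus
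$$
L(\beta(\kappa))=z(\kappa),\qquad L(0)=2\sqrt2
$$
defines a continuous increasing function on $[0,\infty)$. Put
$$
a_{p,k}=\sqrt k\,L\Big(\frac{\log p}{k}\Big).
$$

For a class $\mathcal F$ of covariance matrices, let
$$
\mathcal R(\mathcal F)=\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal F}E\|\widehat\Sigma-\Sigma\|,
$$
where the infimum is over all estimators, banded or not. The $k$-dependent class is
$$
\mathcal F_k=\{\Sigma:\ 0\preceq\Sigma\preceq I,\ \Sigma=B_k(\Sigma)\}.
$$

**Assumption 1.3.** $k=k_n\ge1$ and $p=p_n$ satisfy $k=o(p)$.

**Assumption 1.4.** $k+\log p=o(n)$.

Our main result is the following.

**Theorem 1.5.** *Under Assumptions 1.3 and 1.4,*
$$
\mathcal R(\mathcal F_k)\ \sim\ \sup_{\Sigma\in\mathcal F_k}E\|B_k(S)-\Sigma\|\ \sim\ \sqrt{\frac kn}\,L\Big(\frac{\log p}{k}\Big).
$$

The critical scale arises naturally when covariances decay exponentially and $p$ is a power of $n$. For fixed $\alpha,M>0$, let
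$$
\mathcal E_{\alpha,M}=\{\Sigma:\ 0\preceq\Sigma\preceq I,\ |\sigma_{ij}|\le Me^{-\alpha|i-j|}\text{ for }i\ne j\}.
$$

**Theorem 1.6.** *Suppose that $\log n=o(p)$ and $\log p=o(n)$, and put $k=\lceil(\log n)/(2\alpha)\rceil$. Then $\mathcal R(\mathcal E_{\alpha,M})\sim a_{p,k}/\sqrt n$, and $B_k(S)$ attains this risk asymptotically. In particular, if $\log p/\log n\to\gamma\in(0,\infty)$, then*
$$
\mathcal R(\mathcal E_{\alpha,M})\sim L(2\alpha\gamma)\sqrt{\frac{\log n}{2\alpha n}}.
$$

Both theorems rest on a law of large numbers.

**Theorem 1.7.** *(i) Under Assumption 1.3, $\|W_{p,k}\|/a_{p,k}\to1$ in $L^1$.*

*(ii) Under Assumptions 1.3 and 1.4, if $\Sigma=B_k(\Sigma)$ and $\|\Sigma-I\|\to0$, then $\sqrt n\,\|B_k(S)-\Sigma\|/a_{p,k}\to1$ in $L^1$.*

*Remark* 1.8. Formula (1.1) gives
$$
\frac{z(\kappa)^2}{4}-\beta(\kappa)=\kappa+\mu(\kappa)+\frac{1-e^{-2\kappa}}{4\kappa}+1-\frac{\tanh\kappa}{2}.
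$$
Hence $L(\beta)>2\sqrt\beta$ for every $\beta\ge0$, and $L(\beta)\sim2\sqrt\beta$ as $\beta\to\infty$. In particular, $a_{p,k}\asymp\sqrt{k+\log p}$, and Theorem 1.5 contains three regimes:
$$
\sqrt n\,\mathcal R(\mathcal F_k)\sim
\begin{cases}
2\sqrt{\log p},&k=o(\log p),\\
L(\beta)\sqrt k,&(\log p)/k\to\beta\in(0,\infty),\\
2\sqrt{2k},&\log p=o(k).
\end{cases}
$$
When $\Sigma=I$, the largest diagonal error is asymptotic to $2\sqrt{(\log p)/n}$. It therefore accounts for the whole norm precisely in the first regime.

In the second regime, neither the sum nor the maximum of the two outer formulas is correct in general. For instance, $L(1)\approx3.76$. As $\beta\to0$,
$$
\frac{L(\beta)}{2\sqrt2}-1\sim\frac1{18}\Big(\frac{45\beta}{4}\Big)^{4/5}.
$$
This exponent agrees with the edge scale $k^{-4/5}$ in Sodin (2010).

*Remark* 1.9. Our large deviation argument adapts the tilting method of Guionnet and Husson (2020). Ducatez et al. (2024) developed that method for general variance profiles and obtained a variational rate function. We give a direct proof of the case needed here, and the new step is to solve the variational problem for a band.

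After differentiation, its Euler–Lagrange equation is the traveling wave equation of the modified Volterra lattice, whose solitons are classical. What we need is their optimality. Existence of an optimizer follows the rearrangement scheme of Lieb (1977), and Lemma 3.6 proves uniqueness. The minimax lower bound uses an inequality of Hu (1997), in the spirit of Hargé (2004).

*Remark* 1.10. The results concern first-order asymptotics for normal populations with known bandwidth or decay rate. We do not determine fluctuations. For an individual banded $\Sigma$ that stays away from multiples of $I$, our results give only the upper bound $(1+o(1))\|\Sigma\|a_{p,k}/\sqrt n$ for the risk of banding.

## 2. Proof of Main Results

We state four propositions in Section 2.2 and deduce the theorems in Sections 2.3 and 2.4.

### 2.1. Some Notation

Write $\|\cdot\|_F$ for the Frobenius norm and $N=k+\log p$. Put $F(t)=t-\log(1+t)$ for $t>-1$. For a function $u\ge0$ on $\mathbb R$, set
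$$
Tu(x)=\int_{x-1}^{x+1}u(y)\,dy,\qquad Q(u)=\int u\,Tu.
$$
The same notation applies to measures. Define
$$
u_\kappa(x)=\frac{\sinh^2\kappa}{\cosh^2(\kappa x)},\qquad c(\kappa)=\int F(u_\kappa),\qquad q(\kappa)=Q(u_\kappa).
$$

Divide $\{1,\dots,p\}$ into consecutive segments of length $k$, the last possibly shorter. Given integers $R\ge2$ and $1\le s\le R$, cut after every segment whose number is congruent to $s$ modulo $R$. Let $\Pi_s$ set to zero all matrix entries that cross a cut. Then $\Pi_sA$ is block diagonal, with blocks of order at most $Rk$.

For even $R\ge8$, put $D=Rk$ and $\bar k=k+1/2$. For $i,j\in\mathbb Z/D\mathbb Z$, write $i\leftrightarrow j$ if their cyclic distance is at most $k$, including the case $i=j$. The normalized periodic band matrix is
$$
H=H_{R,k}=\bar k^{-1/2}\big((G_D)_{ij}1\{i\leftrightarrow j\}\big).
$$

### 2.2. Auxiliary Results

**Lemma 2.1.** *If $A=B_k(A)$ is symmetric, then*
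$$
(1-R^{-1})\|A\|\le\frac1R\sum_{s=1}^R\|\Pi_sA\|\le\|A\|. \tag{2.1}
$$
*For even $R\ge8$ and $x>0$,*
$$
P\big(\|W_{(R-1)k,k}\|\ge x\big)\le P\big(\bar k^{1/2}\|H\|\ge x\big)\le R\,P\big(\|W_{Rk,k}\|\ge(1-R^{-1})x\big). \tag{2.2}
$$

*Proof:* Let $J$ be diagonal, with signs alternating from one segment to the next. The entries of $A$ that join different segments form $A'=(A-JAJ)/2$, so $\|A'\|\le\|A\|$. Since $R^{-1}\sum_s\Pi_sA=A-A'/R$ and $\|\Pi_sA\|\le\|A\|$, we obtain (2.1).

The same averaging identity holds on the cycle if we delete the entries crossing one of its $R$ segment boundaries. Each deletion turns $\bar k^{1/2}H$ into a copy of $W_{Rk,k}$, which proves the second inequality in (2.2). The first holds because $\bar k^{1/2}H$ has a copy of $W_{(R-1)k,k}$ as a principal submatrix. □

**Proposition 2.2.** *If $u\ge0$ and $\int F(u)\le c(\kappa)$, then $Q(u)\le q(\kappa)$.*

**Proposition 2.3.** *Fix $\kappa,\eta>0$. For every sufficiently large even $R$,*
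$$
\limsup_{k\to\infty}\frac1k\log P\big(\lambda_{\max}(H)\ge z(\kappa)\big)\le-\beta(\kappa)+\eta, \tag{2.3}
$$
$$
\liminf_{k\to\infty}\frac1k\log P\big(\lambda_{\max}(H)\ge z(\kappa)-\eta\big)\ge-\beta(\kappa)-\eta. \tag{2.4}
$$

**Proposition 2.4.** *Let $S_0$ be the sample covariance matrix from $N_p(0,I)$. Under Assumption 1.4, for fixed $R$ and $s$ there is a coupling such that*
$$
E\big\|\sqrt n\,\Pi_sB_k(S_0-I)-\Pi_sW_{p,k}\big\|=o(\sqrt N).
$$

**Proposition 2.5.** *Partition $\{1,\dots,p\}$ into blocks of size at most $d$, where $d+\log p=o(n)$. Choose a symmetric pattern of entries that contains the diagonal and lies within these blocks. Let $W'$ equal $G_p$ on this pattern and zero elsewhere. Suppose that $\mathcal F\subset\{0\preceq\Sigma\preceq I\}$ satisfies*
$$
P\left(\frac{I+W'/(r\sqrt n)}{1+r}\notin\mathcal F\right)=O(n^{-2}) \tag{2.5}
$$
*for every fixed $r\in(0,1/4)$. Then $\mathcal R(\mathcal F)\ge(1-o(1))E\|W'\|/\sqrt n$.*

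### 2.3. Proof of Theorem 1.7

*Proof:* (i) The norm of $G_p$ restricted to any symmetric pattern is a $\sqrt2$-Lipschitz function of independent standard normal variables. Its variance is therefore at most $2$. As $a_{p,k}\to\infty$, it suffices to prove convergence either in probability or of expectations. Passing to subsequences, assume that $(\log p)/k\to b\in[0,\infty]$.

Suppose first that $b=\infty$. By (2.1), Gaussian concentration for at most $p$ windows of length $Rk$, and Lemma 1.2,
$$
(1-R^{-1})E\|W_{p,k}\|\le E\|W_{Rk,k}\|+2\sqrt{\log p}=(2+o(1))\sqrt{\log p}.
$$
Let $R\to\infty$. The diagonal entries give the matching lower bound.

Now let $b<\infty$. Then $k\to\infty$ and $k^{-1}\log(p/k)\to b$. If $\beta(\kappa)>b$, then (2.2), (2.3) and the symmetry of $H$ give, for large even $R$,
$$
p\,P\big(\|W_{(R-1)k,k}\|\ge z(\kappa)\bar k^{1/2}\big)\to0.
$$
Apply (2.1) with $R-1$ in place of $R$. Letting $R\to\infty$ and $\beta(\kappa)\downarrow b$, we obtain $\|W_{p,k}\|/\sqrt k\le L(b)+o_P(1)$.

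For the reverse inequality, note that $W_{p,k}$ contains $\lfloor p/(Rk)\rfloor$ independent copies of $W_{Rk,k}$ as principal submatrices. If $b>0$, choose $\kappa,\eta$ with $\beta(\kappa)+\eta<b$. By (2.2) and (2.4), with probability tending to one some copy has norm at least $(1-R^{-1})(z(\kappa)-\eta)\sqrt k$. Let $R\to\infty$, $\eta\downarrow0$ and $\beta(\kappa)\uparrow b$.

If $b=0$, the semicircle law (Lemma 3.3) gives $P(\|H\|\ge2\sqrt2-\eta)\to1$. By (2.2), each copy has norm at least $(1-R^{-1})(2\sqrt2-\eta)\sqrt k$ with probability at least $1/(2R)$. The number of copies tends to infinity, so (i) follows.

(ii) By Proposition 2.4 and the variance bound above,
$$
E\Big|\sqrt n\,\|\Pi_sB_k(S_0-I)\|-E\|\Pi_sW_{p,k}\|\Big|=o(\sqrt N).
$$
Average over $s$, apply (2.1) to both matrices, and let $R\to\infty$. Together with (i), this gives
$$
\sqrt n\,\|B_k(S_0-I)\|/a_{p,k}\to1\quad\text{in }L^1. \tag{2.6}
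$$

Next let $0\preceq\Sigma\preceq I$ be arbitrary. Take $Y_l\sim N_p(0,I-\Sigma)$ independent of each other and of the sample, and construct $S_0$ from $X_l+Y_l$. Then $E(S_0-I\mid X_1,\dots,X_n)=S-\Sigma$. Hence, for every increasing convex function $\Phi$,
$$
E\,\Phi\big(\|B_k(S-\Sigma)\|\big)\le E\,\Phi\big(\|B_k(S_0-I)\|\big). \tag{2.7}
$$

If $\|\Sigma-I\|\to0$, we may rescale so that $(1-\varepsilon)I\preceq\Sigma\preceq I$ with $0<\varepsilon\to0$. Let $S_Y$ and $S_\pm$ be the sample covariance matrices of $Y_l$ and $X_l\pm Y_l/\sqrt\varepsilon$. Then
$$
(S_0-I)-(S-\Sigma)=(S_Y-ES_Y)+\tfrac12\sqrt\varepsilon\,(S_+-S_-).
$$
Here $ES_Y\preceq\varepsilon I$ and $ES_+=ES_-\preceq2I$. By (2.7) and scaling, the banded right side has expected norm at most $(\varepsilon+2\sqrt\varepsilon)E\|B_k(S_0-I)\|$. Thus (ii) follows from (2.6). □

### 2.4. Proofs of Theorems 1.5 and 1.6

*Proof of Theorem 1.5:* The upper bound follows from (2.6) and (2.7).

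For the lower bound, fix $R$. By (2.1), we can choose $s$ so that $W'=\Pi_sW_{p,k}$ satisfies $E\|W'\|\ge(1-R^{-1})E\|W_{p,k}\|$. The matrix in (2.5) belongs to $\mathcal F_k$ whenever $\|W'\|\le r^2\sqrt n$. Since $E\|W'\|=o(\sqrt n)$, the exceptional probability is exponentially small in $n$. Apply Proposition 2.5 and Theorem 1.7(i), and let $R\to\infty$. □

*Proof of Theorem 1.6:* Assumptions 1.3 and 1.4 hold for the stated $k$. Uniformly over $\mathcal E_{\alpha,M}$,
$$
\|\Sigma-B_k(\Sigma)\|\le2M\sum_{j>k}e^{-\alpha j}=O(n^{-1/2})=o(a_{p,k}/\sqrt n).
$$
So (2.6) and (2.7) give the upper bound.

For the lower bound, pass to subsequences. If $\log p/\log n\to\infty$, apply Proposition 2.5 with the diagonal pattern. In this case $E\|W'\|\sim2\sqrt{\log p}\sim a_{p,k}$.

If $\log p=O(\log n)$, repeat the preceding proof with $k'=\lfloor(1-\varepsilon)k\rfloor$. We have $Me^{-\alpha k'}\ge c_0n^{-(1-\varepsilon)/2}$ for some $c_0>0$. All entries of $W'/(r\sqrt n)$ are below this bound in absolute value, except with probability at most $2p^2e^{-c_1n^\varepsilon}$ for some $c_1>0$. Thus (2.5) holds for $\mathcal E_{\alpha,M}$. Since $L$ is increasing, $a_{p,k'}\ge\sqrt{k'/k}\,a_{p,k}$. Let $\varepsilon\downarrow0$. □

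## 3. Proof of Auxiliary Results

### 3.1. Some Technical Tools

We use the Gaussian concentration, Bernstein and Hanson–Wright inequalities in their standard forms; see Vershynin (2018). The first lemma follows by taking a $1/4$-net of the unit sphere in each block.

**Lemma 3.1.** *Fix a partition of $\{1,\dots,p\}$ into blocks of size at most $d$. There is a set of at most $81^dp$ pairs $(x,y)$ of unit vectors, each pair supported on one block, such that every block diagonal matrix satisfies $\|A\|\le2\max_{(x,y)}|x^\top Ay|$.*

**Lemma 3.2** (Komlós et al., 1976)**.** *There is an absolute constant $C$ such that, for every integer $\nu\ge1$, a $\chi_\nu^2$ variable and a standard normal variable $Z$ can be coupled with*
$$
P\big(|\chi_\nu^2-\nu-\sqrt{2\nu}\,Z|>C\log\nu+t\big)\le Ce^{-t/C},\qquad t>0.
$$

Let $\sigma_{\rm sc}$ be the semicircle law on $[-2\sqrt2,2\sqrt2]$. For $0<g<1/\sqrt2$ and $z_g=1/g+2g$, it satisfies
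$$
\int\frac{d\sigma_{\rm sc}(x)}{z_g-x}=g,\qquad\int\log(z_g-x)\,d\sigma_{\rm sc}(x)=g^2-\log g. \tag{3.1}
$$

**Lemma 3.3.** *Fix $R$, $\delta>0$ and a Lipschitz function $f$. There is $c_0>0$ such that, for large $k$ and every coordinate projection $\mathsf P$,*
$$
P\Big(\Big|\operatorname{tr}(\mathsf Pf(H))-\operatorname{tr}(\mathsf P)\int f\,d\sigma_{\rm sc}\Big|>\delta k\Big)\le2e^{-c_0k^2}.
$$

*Proof:* The expected spectral distribution of the periodic band matrix $H$ converges to $\sigma_{\rm sc}$ (Bogachev et al., 1991), and its second moments are bounded. By cyclic symmetry, the expectations of the diagonal entries of $f(H)$ are equal, so they tend to $\int f\,d\sigma_{\rm sc}$. For symmetric matrices,
$$
\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F. \tag{3.2}
$$
Therefore $\operatorname{tr}(\mathsf Pf(H))$ is a $\sqrt{2R}\operatorname{Lip}(f)$-Lipschitz function of standard normal variables. Gaussian concentration gives the claim. □

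**Lemma 3.4.** *Let $G$ be a centered normal vector in a Euclidean space, with covariance a positive multiple of the identity. Suppose that a probability measure $\pi$ has a log-convex density with respect to the law of $G$. If $h\ge0$ is convex, Lipschitz and tends to infinity at infinity, then*
$$
\int h\,d\pi\ge\min_xEh(x+G).
$$

*Proof:* By scaling, take $G$ standard. Translation preserves the hypothesis on $\pi$, so assume that the minimum is attained at $0$. Then $E\nabla h(G)=0$.

For convex Lipschitz $f$, the inequality of Hu (1997) states that
$$
\operatorname{Cov}(f(G),h(G))\ge\langle E\nabla f(G),E\nabla h(G)\rangle,
$$
and here the right side is zero. The density of $\pi$ is convex, so it is an increasing limit of nonnegative convex Lipschitz functions. Monotone convergence completes the proof. □

### 3.2. Proof of Proposition 2.2

The relevant Euler–Lagrange equation is
$$
\frac{u}{1+u}=\mu\,Tu. \tag{3.3}
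$$

**Lemma 3.5.** *The function $u_\kappa$ solves (3.3) with $\mu=\mu(\kappa)$. The functions $c$ and $\beta$ increase strictly from $0$ to $\infty$, and*
$$
q(\kappa)>4c(\kappa),\qquad\beta(\kappa)=\tfrac12c(\kappa)-\tfrac14\mu(\kappa)q(\kappa). \tag{3.4}
$$
*Moreover, for every $\theta\ge0$,*
$$
\tfrac12\int F(\theta u_\kappa)-\tfrac14\mu(\kappa)Q(\theta u_\kappa)\le\beta(\kappa). \tag{3.5}
$$

*Proof:* The identity $\cosh\kappa(x+1)\cosh\kappa(x-1)=\cosh^2\kappa x+\sinh^2\kappa$ gives
$$
Tu_\kappa(x)=\frac{\sinh2\kappa}{\kappa}\cdot\frac{\sinh^2\kappa}{\cosh^2\kappa x+\sinh^2\kappa},
$$
which proves (3.3). It also shows that $\log(1+u_\kappa)$ is the second difference of $\log\cosh\kappa x$. Hence
$$
\int u_\kappa=\frac{2\sinh^2\kappa}{\kappa},\qquad\int\log(1+u_\kappa)=2\kappa,\qquad\int\frac{u_\kappa}{1+u_\kappa}=2\mu\int u_\kappa=2\tanh\kappa.
$$
It follows that
$$
c=\frac{2\sinh^2\kappa}{\kappa}-2\kappa,\qquad\mu q=\int\frac{u_\kappa^2}{1+u_\kappa}=\frac{2\sinh^2\kappa}{\kappa}-2\tanh\kappa.
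$$
This proves the identity in (3.4) and the limits at $0$ and $\infty$.

The power series of $c$ has nonnegative coefficients, so $c'>0$. Differentiating under the integral sign and using (3.3), we get $q'=2c'/\mu>4c'$. Thus $q>4c$ and $\beta'=-\mu'q/4>0$.

Finally, the derivative in $\theta$ of the left side of (3.5) is
$$
\frac\theta2\Big(\int\frac{u_\kappa^2}{1+\theta u_\kappa}-\mu q\Big).
$$
It changes sign from positive to negative at $\theta=1$. □

**Lemma 3.6.** *Let $\mu>0$. Every nonzero, nonnegative, bounded and integrable solution of (3.3) is a translate of some $u_\kappa$.*

*Proof:* Put $v=1+u=(1-\mu Tu)^{-1}$. This formula provides a continuous version of $u$. If $u(x)=0$, then $u$ vanishes on $[x-1,x+1]$ and, by iteration, everywhere. So $u>0$.

Define
$$
h=\mu\int u,\qquad\varphi(x)=1-h+2\mu\int_{-\infty}^xu,\qquad\psi=2-\varphi.
$$
Subscripts $\pm$ will denote evaluation at $x\pm1$. Equation (3.3) reads $\varphi_-+\psi_+=2/v$. Set
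$$
K=\varphi\psi_+,\qquad w=v\,(K-K_-).
$$
Since $K-K_-=\varphi\psi_+-\varphi_-\psi$ and $\varphi+\psi=2$, we have
$$
w=2(v\psi_+-\psi)=2(\varphi-v\varphi_-). \tag{3.6}
$$
Using the first expression for $w$ and the second for $w_+$, we find
$$
K'=2\mu(u\psi_+-u_+\varphi)=\mu(w+w_+). \tag{3.7}
$$
The function $K'$ is integrable, and hence so is $w$. Since $K$ tends to $1-h^2$ at both ends of the line, (3.7) gives $\int w=0$. Integrating (3.7) over $[x-1,x]$ gives
$$
w/v=\mu\,Tw.
$$

Thus $|w|/v\le\mu T|w|$. By (3.3) and the symmetry of $T$, the two sides have the same integral against $u$. Therefore $|Tw|=T|w|$ everywhere, so $w$ cannot take both signs on an interval of length two. If $w(x_0)>0$, then $w=\mu vTw>0$ on $[x_0-1,x_0+1]$, and by iteration on all of $\mathbb R$. This contradicts $\int w=0$. Negative values are excluded in the same way.

Consequently $w=0$ and $K=1-h^2$. Multiplying $v\psi_+=\psi$ by $\varphi$, we obtain
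$$
(1-h^2)v=1-y^2,\qquad y=\varphi-1.
$$
The function $y$ increases strictly from $-h$ to $h$. Evaluation at its zero $x_0$ shows that $h<1$. Now
$$
y'=2\mu u=\frac{2\mu(h^2-y^2)}{1-h^2},
$$
so $y=h\tanh\kappa(x-x_0)$ for some $\kappa>0$. The identity $K(x_0)=1-h^2$ gives $h=\tanh\kappa$. Hence $u=(h^2-y^2)/(1-h^2)=u_\kappa(\cdot-x_0)$. □

*Proof of Proposition 2.2:* Write $c=c(\kappa)$ and
$$
\Psi(t)=\sup\Big\{Q(u):u\ge0,\ \int F(u)\le t\Big\}.
$$
Since $F(u)\asymp\min(u,u^2)$, splitting $u$ at height one into an $L^1$ part and an $L^2$ part shows that $\Psi(t)<\infty$. The inequality $u^2/(1+u)\le2F(u)$ shows that $F(u)/u^2$ is nonincreasing. Multiplying $u$ by $\sqrt{c/t}$ and using (3.4), we get
$$
\Psi(t)\le(t/c)\Psi(c)\quad(0\le t\le c),\qquad\Psi(c)>4c. \tag{3.8}
$$

We first find a maximizer among the measures $\nu=u\,dx+m\delta_0$ with $u,m\ge0$. Define the cost of such a measure by $\mathcal C(\nu)=\int F(u)+m$. Spreading the atom over a shrinking interval and using $F'\le1$ gives
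$$
Q(\nu)\le\Psi(\mathcal C(\nu)). \tag{3.9}
$$

By Riesz's rearrangement inequality, there is a maximizing sequence $u_j$ for $\Psi(c)$ consisting of even functions that decrease in $|x|$. They satisfy $F(u_j(x))\le c/(2|x|)$ and are bounded in $L^1$ on compact sets. By Helly's theorem, along a subsequence $u_j\to u$ almost everywhere and $u_j\,dx\to\nu=u\,dx+m\delta_0$ vaguely. The functions $\log(1+u_j)$ are locally uniformly integrable, so for $b>0$,
$$
\int_{-b}^bF(u_j)\to\int_{-b}^bF(u)+m.
$$
In particular, $c_1:=\mathcal C(\nu)\le c$.

We have
$$
Q(u_j)\le Q\big(u_j1\{|x|\le b+1\}\big)+2\int_{|x|>b}u_j^2.
$$
The upper limit of the first term is at most $Q(\nu)$. In the second term, $u_j$ is uniformly small when $b$ is large, and $2t^2/F(t)\to4$ as $t\to0$. Letting $j\to\infty$ and then $b\to\infty$, we obtain
$$
\Psi(c)\le Q(\nu)+4(c-c_1).
$$
By (3.8) and (3.9), this forces $c_1=c$ and $Q(\nu)=\Psi(c)$.

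Thus $\nu$ maximizes $Q$ on the convex set $\{\mathcal C\le c\}$. Differentiating along segments shows that it also maximizes the linear functional $\nu'\mapsto\int T\nu\,d\nu'$ there. The multiplier rule for a convex constraint gives $\lambda>0$ such that
$$
T\nu=\lambda\frac{u}{1+u}\quad\text{a.e.},\qquad T\nu(0)=\lambda\quad\text{if }m>0.
$$
Since $u$ is bounded near $\pm1$, the function $T\nu$ is Lipschitz near $0$. If $T\nu(0)\ge\lambda$, then $1/(1+u(x))\le C|x|$ near $0$, contrary to local integrability. Hence $T\nu(0)<\lambda$. It follows that $m=0$ and that $u$ is bounded.

Next,
$$
4c<Q(u)=\lambda\int\frac{u^2}{1+u}\le2\lambda c,
$$
so $\lambda>2$. For almost every $x>1$, monotonicity gives $u(x)\le(2/\lambda)(1+u(x))u(x-1)$. As $u(x)\to0$, the decay is exponential and $u$ is integrable. By Lemma 3.6, $u=u_{\kappa'}$ for some $\kappa'$. Since $c(\kappa')=c$, we conclude that $\kappa'=\kappa$ and $\Psi(c)=q(\kappa)$. □

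### 3.3. Proof of Proposition 2.3

For $0<g<1/\sqrt2$, let $\gamma_g=N_D(0,gI)$ and
$$
\Lambda_g(A,\phi)=\exp\Big(\tfrac12\phi^\top A\phi-g|\phi|^2+\tfrac12Dg^2\Big).
$$
We shall use two identities. First, $\phi^\top H\phi$ is centered normal with variance $2\bar k^{-1}\sum_{i\leftrightarrow j}\phi_i^2\phi_j^2$, where the sum is over ordered pairs. Each index has $2\bar k$ neighbors, so
$$
E\Lambda_g(H,\phi)=\exp\Big(\frac{g^2}{4\bar k}\sum_{i\leftrightarrow j}w_iw_j\Big),\qquad w_i=\frac{\phi_i^2}{g}-1. \tag{3.10}
$$
Second, if $\lambda_{\max}(A)<z_g$, then
$$
\Lambda_g(A,\phi)\,\gamma_g(d\phi)=Z_g(A)\,N_D\big(0,(z_gI-A)^{-1}\big)(d\phi), \tag{3.11}
$$
where
$$
\log Z_g(A)=\tfrac12D(g^2-\log g)-\tfrac12\operatorname{tr}\log(z_gI-A).
$$
From now on, omit the argument $\kappa$ and take $g=\sqrt\mu$, so that $z_g=z$.

*Proof of (2.3):* Divide the circle $\mathbb T=\mathbb R/R\mathbb Z$ into arcs $\Delta$ of length $1/\ell$, where $\ell$ is a positive integer. Let $\mathsf P_\Delta$ project onto the coordinates with $i/k\in\Delta$. The *profile* of $\phi$ is the step function
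$$
u^\phi=\frac{\ell}{gk}|\mathsf P_\Delta\phi|^2-1\quad\text{on }\Delta.
$$
Let $\mathcal U$ be the compact set of nonnegative step functions on these arcs with $\int_{\mathbb T}F(u)=c$. Since $t\le2F(t)+1$, each $u\in\mathcal U$ satisfies $\int u\le2c+R$. Let $\mathcal A$ consist of the vectors whose profile is within uniform distance $\delta$ of $\mathcal U$.

*Step 1: the expected integral over $\mathcal A$.* Cramér's theorem for independent chi-square variables gives
$$
\limsup_{k\to\infty}k^{-1}\log\gamma_g(\mathcal A)\le-c/2+o_\delta(1), \tag{3.12}
$$
where $o_\delta(1)\to0$ as $\delta\to0$ with $R$ and $\ell$ fixed.

Put $\tau=1+2/\ell$. Since $1+w_i\ge0$,
$$
\frac1{k^2}\sum_{i\leftrightarrow j}(1+w_i)(1+w_j)\le\iint_{\operatorname{dist}(x,y)\le\tau}(1+u^\phi(x))(1+u^\phi(y))\,dx\,dy.
$$
Expand both sides and use $\sum_iw_i=k\int u^\phi$. If $u^\phi$ is within $\delta$ of $u\in\mathcal U$, we obtain, uniformly,
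$$
\frac1{k^2}\sum_{i\leftrightarrow j}w_iw_j\le\iint_{\operatorname{dist}(x,y)\le\tau}u(x)u(y)\,dx\,dy+\frac{12R+16c}{\ell}+o_\delta(1)+o(1).
$$

Opening the circle at a uniform random point separates each pair in this integral with probability at most $\tau/R$. Some opening therefore retains a fraction at least $1-\tau/R$ of the integral. Apply Proposition 2.2 to the resulting function $x\mapsto u(\tau x)$ on the line. It bounds the double integral by $\tau^2q/(1-\tau/R)$.

Choose $R$ large, then $\ell$ large, and then $\delta$ small. By (3.4), (3.10) and (3.12), for large $k$,
$$
E\int_{\mathcal A}\Lambda_g(H,\phi)\,\gamma_g(d\phi)\le e^{-k(\beta-\eta/2)}. \tag{3.13}
$$

*Step 2: a large eigenvalue makes the integral large.* Fix $0<\varepsilon<z-2\sqrt2$. Define $A=\min(H,z-\varepsilon)$ by functional calculus, and put $\Gamma=(zI-A)^{-1}$. By (3.1) and Lemma 3.3, outside an event of probability $O(e^{-c_0k^2})$,
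$$
\log Z_g(A)\ge-\varepsilon k,\qquad\max_\Delta\Big|\frac{\ell}{gk}\operatorname{tr}(\mathsf P_\Delta\Gamma)-1\Big|\le\frac\delta4. \tag{3.14}
$$

Suppose that (3.14) holds and $\lambda_{\max}(H)\ge z$. There is a unit vector $e$ with $\Gamma^{-1}e=\varepsilon e$. Choose $t>0$ so that the step function $u$ with values $\ell t^2|\mathsf P_\Delta e|^2/(gk)$ belongs to $\mathcal U$. Then $t^2=gk\int u\le k(2c+R)$, and on each arc,
$$
u^{\xi+te}=u+u^\xi+\frac{2\ell t}{gk}\langle\mathsf P_\Delta e,\xi\rangle.
$$
Let $\mathcal K$ be the set of $\xi$ for which each of the last two terms has absolute value at most $\delta/2$ on every arc. This set is symmetric, and $\mathcal K+te\subset\mathcal A$.

Under $N_D(0,\Gamma)$, both terms have variance $O(1/k)$, because $\|\Gamma\|\le1/\varepsilon$. By (3.14) and Chebyshev's inequality, $\mathcal K$ has probability at least $1/2$ for large $k$. Symmetry and Jensen's inequality then give
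$$
N_D(0,\Gamma)(\mathcal K+te)\ge\tfrac12\exp(-\varepsilon t^2/2).
$$
Since $H\succeq A$, identity (3.11) yields
$$
\int_{\mathcal A}\Lambda_g(H,\phi)\,\gamma_g(d\phi)\ge\tfrac12\exp\{-\varepsilon k(1+c+R/2)\}.
$$
For small $\varepsilon$, Markov's inequality and (3.13) prove (2.3). □

*Proof of (2.4):* Decreasing $\eta$ if necessary, assume that $z-\eta>2\sqrt2$. By (2.3) and symmetry, $P(\|H\|<z-\eta)\to1$ when $R$ is large.

*Step 1: a path of tilts.* Choose $\theta_0$ with $g\theta_0\int_0^1u_\kappa>2z$, and identify $\mathbb T$ with $[-R/2,R/2]$. Consider the path of functions $v$ that first runs through the constants from $0$ to $g$, and then through $g(1+\theta u_\kappa)$ for $0\le\theta\le\theta_0$.

Write each nonzero member as $v=g'(1+u)$, with $u=0$ on the first part and $g'=g$ on the second. Let $Q_{\mathbb T}$ denote the analogue of $Q$ on the circle. By (3.5), for large $R$ every such member satisfies
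$$
\mathcal J(v):=\tfrac12\int_{\mathbb T}F(u)-\tfrac14g'^2Q_{\mathbb T}(u)\le\beta+\eta/2. \tag{3.15}
$$

Let $\xi\sim N_D(0,I)$ be independent of $H$, and put
$$
\phi_i^v=\sqrt{v(i/k)}\,\xi_i,\qquad H^v=H+\bar k^{-1}\big(\phi_i^v\phi_j^v1\{i\leftrightarrow j\}\big).
$$
On the event $|\xi|^2\le2D$, whose probability tends to one,
$$
\|H^v-H^{\tilde v}\|_F\le C\|\sqrt v-\sqrt{\tilde v}\|_\infty, \tag{3.16}
$$
with $C$ independent of $k$. At the start of the path, $H^v=H$. At its end, restriction to the indices $1,\dots,k$ gives
$$
\lambda_{\max}(H^v)\ge\bar k^{-1}\sum_{i=1}^k(\phi_i^v)^2-\|H\|>z
$$
with probability tending to one.

By (3.16), there is a finite mesh of the path, independent of $k$, along which $\lambda_{\max}(H^v)$ moves in steps of at most $\eta/2$. Hence there is $c_1>0$ such that, for every large $k$, some nonzero mesh point $v$ satisfies
$$
P\big(\lambda_{\max}(H^v)\in[z-\eta,z-\eta/2]\big)\ge c_1. \tag{3.17}
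$$

*Step 2: the cost of the tilt.* Let $\gamma^v$ be the law of $\phi^v$. Tilting $H$ by $\exp(\phi^\top H\phi/2)$ shifts the mean of each entry in the band by $\phi_i\phi_j/\bar k$. Therefore, with respect to the product of the law of $H$ and $\gamma_{g'}$, the pair $(H^v,\phi^v)$ has density
$$
\Lambda_{g'}(A,\phi)\,\omega(\phi),\qquad\omega(\phi)=\frac{(d\gamma^v/d\gamma_{g'})(\phi)}{E\Lambda_{g'}(H,\phi)}.
$$
At $\phi=\phi^v$, the logarithm of the numerator of $\omega$ is
$$
\tfrac12\sum_i\big\{u(i/k)\xi_i^2-\log(1+u(i/k))\big\}.
$$
The variables $w_i$ in (3.10), formed with $g'$, are independent with means $u(i/k)$ and bounded fourth moments. Chebyshev's inequality thus gives
$$
\log\omega(\phi^v)=k\mathcal J(v)+o_P(k).
$$
Also $z_{g'}\ge z$ and $\|H^v-H\|_F=O_P(1)$. By (3.1), (3.2) and Lemma 3.3,
$$
\log Z_{g'}\big(\min(H^v,z-\eta/2)\big)=o_P(k).
$$

Intersect the event in (3.17) with the events on which these two errors are at most $\eta k/4$. Bound $\omega$ accordingly and integrate out $\phi$ by (3.11). For large $k$, we obtain
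$$
c_1/2\le e^{k(\mathcal J(v)+\eta/2)}P\big(\lambda_{\max}(H)\in[z-\eta,z-\eta/2]\big).
$$
Together with (3.15), this proves (2.4). □

### 3.4. Proof of Proposition 2.4

*Proof:* The blocks of $\Pi_sS_0$ are independent. Bartlett's decomposition of each block gives
$$
n\,\Pi_sS_0=(U+V)(U+V)^\top.
$$
Within each block, $U$ is strictly lower triangular with standard normal entries, and $V$ is diagonal with $i$th entry $\chi_{n-i+1}$. All these variables are independent.

Couple each $V_{ii}^2$ with a standard normal $Z_i$ by Lemma 3.2, independently of everything else. Put $Z=\operatorname{diag}(Z_i)$. Then $G'=U+U^\top+\sqrt2Z$ has the law of $\Pi_sG_p$. With $V_1=V/\sqrt n-I$,
$$
\sqrt n(\Pi_sS_0-I)-G'=\Big(\frac{V^2-nI}{\sqrt n}-\sqrt2Z\Big)+UV_1+V_1U^\top+\frac{UU^\top}{\sqrt n}. \tag{3.18}
$$

The following operator norm bounds hold in $L^2$, with constants depending on $R$. By Lemma 3.2 and a union bound, the first term is $O((N+\log n)/\sqrt n)$, and $\|V_1\|=O(\sqrt{N/n})$.

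Let $x,y$ be unit vectors supported on one block. The variable $x^\top B_k(U)y$ is centered normal with variance at most one, so Lemma 3.1 gives $\|B_k(U)\|=O(\sqrt N)$. If $U_l$ are the columns of that block, then
$$
x^\top B_k(UU^\top)y=\sum_lU_l^\top B_k(xy^\top)U_l.
$$
This Gaussian quadratic form has mean at most $Rk$ in absolute value. Its matrix has operator norm at most one and squared Frobenius norm at most $Rk$. The Hanson–Wright inequality and Lemma 3.1 give $\|B_k(UU^\top)\|=O(N)$.

Since $B_k(UV_1)=B_k(U)V_1$, the banded version of (3.18) has expected norm $O((N+\log n)/\sqrt n)=o(\sqrt N)$. □

### 3.5. Proof of Proposition 2.5

*Proof:* Let $\mathcal V$ be the space of symmetric matrices supported on the pattern, with the Frobenius inner product. On $\mathcal V$, the density of $W'$ is proportional to $\exp(-\|\theta\|_F^2/4)$. Let $\Pi$ denote restriction to the diagonal blocks.

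Fix $r\in(0,1/4)$. Choose a smooth function $\chi$ with $\chi(0)=1$ whose derivative is even, nonincreasing in $|x|$, equal to one on $[-r,r]$, and zero outside $[-2r,2r]$. Then $|\chi-1|\le2r$ and $(\chi-1)\chi''\le0$.

Put $\Theta=W'/(r\sqrt n)$. Given $\Theta$, draw the sample from $N_p(0,\chi(\Theta))$. The posterior density of $\Theta$ on $\mathcal V$ is proportional to $e^{-\Phi}$, where
$$
\Phi(\theta)=\frac{nr^2}{4}\|\theta\|_F^2+\frac n2\operatorname{tr}f_1(\theta)+\frac n2\operatorname{tr}\big(f_2(\theta)(\Pi S-I)\big),
$$
with $f_1=\log\chi+1/\chi$ and $f_2=1/\chi$.

We bound the curvature of $\Phi$ from above. First,
$$
f_1''=\frac{2-\chi}{\chi^3}\chi'^2+\frac{\chi-1}{\chi^2}\chi''\le K_r:=\frac{1+2r}{(1-2r)^3}.
$$
The trace of a convex function of a symmetric matrix is convex. Hence $K_r\|\theta\|_F^2/2-\operatorname{tr}f_1(\theta)$ is convex.

Second, $f_2'$ is smooth and compactly supported, so
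$$
f_2(x)=1+\int\frac{e^{\mathrm itx}-1}{\mathrm it}\,\zeta(t)\,dt
$$
for a Schwartz function $\zeta$. By Duhamel's formula, the second derivative of $\theta\mapsto e^{\mathrm it\theta}$ in a symmetric direction $A$ has trace norm at most $t^2\|A\|_F^2$. The second derivative of $\operatorname{tr}(f_2(\theta)(\Pi S-I))$ is therefore at most $C_r\|\Pi S-I\|\,\|A\|_F^2$.

By Lemma 3.1 and the Gaussian and Bernstein tail bounds,
$$
\|\Pi S-I\|\le\|\Pi S-\chi(\Theta)\|+\|\Theta\|=O_P\big(\sqrt{(d+\log p)/n}\big)=o_P(1).
$$
Thus, with probability tending to one,
$$
\theta\mapsto\tfrac n4(K_r+2r^2)\|\theta\|_F^2-\Phi(\theta)
$$
is convex. On this event, the posterior has a log-convex density with respect to the law of $G=W'/\sqrt{n(K_r+2r^2)}$.

Let $\widehat\Theta$ be any estimator, not necessarily with values in $\mathcal V$. Apply Lemma 3.4 conditionally on the sample, with $h(\theta)=\|\theta-\widehat\Theta\|$. Symmetry gives $E\|G+A\|\ge E\|G\|$ for every fixed matrix $A$. Hence
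$$
E\|\widehat\Theta-\Theta\|\ge(1-o(1))\frac{E\|W'\|}{\sqrt{n(K_r+2r^2)}}, \tag{3.19}
$$
uniformly over estimators.

Finally, let $\widehat\Sigma$ be an estimator for $\mathcal F$. Replacing it by zero when $\|\widehat\Sigma\|>2$ does not increase its loss, so assume that $\|\widehat\Sigma\|\le2$. Apply it to the observations $X_l/\sqrt{1+r}$ and put $\widehat\Theta=(1+r)\widehat\Sigma-I$.

By (2.5) and Gaussian concentration, outside an event of probability $O(n^{-2})$ we have $\chi(\Theta)=I+\Theta$ and $(I+\Theta)/(1+r)\in\mathcal F$. The Cauchy–Schwarz inequality on the exceptional event gives
$$
E\|\widehat\Theta-\Theta\|\le(1+r)\sup_{\Sigma\in\mathcal F}E\|\widehat\Sigma-\Sigma\|+O(n^{-1}).
$$
Since $E\|W'\|\ge1$, the last term is negligible in comparison with (3.19). Letting $r\downarrow0$ completes the proof. □

## 4. Applications

Let Assumptions 1.3 and 1.4 hold. Fix $\varepsilon\in(0,1)$ and put $\delta_n=a_{p,k}/\sqrt n$. By (2.6) and (2.7),
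$$
\sup_{\Sigma\in\mathcal F_k}E\big(\|B_k(S)-\Sigma\|-\delta_n\big)_+=o(\delta_n). \tag{4.1}
$$

*Example* 4.1. By (4.1), the operator norm ball with center $B_k(S)$ and radius $(1+\varepsilon)\delta_n$ covers $\Sigma$ with probability tending to one, uniformly over $\mathcal F_k$. It gives simultaneous confidence intervals for the variances of all linear combinations of the coordinates.

No center achieves the same coverage with radius $(1-\varepsilon)\delta_n$. If one did, replace it by $B_k(S)$ whenever the two are more than $3\delta_n$ apart. By (4.1), the resulting estimator would have maximal risk at most $(1-\varepsilon+o(1))\delta_n$, contradicting Theorem 1.5.

*Example* 4.2. Let $\Sigma_0\ne0$ be a given $k$-banded covariance matrix, and consider
$$
H_0:\Sigma=\Sigma_0\qquad\text{versus}\qquad H_1:\Sigma\ne\Sigma_0.
$$
The tridiagonal testing problem of Zhang et al. (2024) is a special case. Reject $H_0$ when
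$$
\|B_k(S)-\Sigma_0\|>(1+\varepsilon)\|\Sigma_0\|\delta_n.
$$
By (4.1) and scaling, the size tends to zero. The triangle inequality and $\delta_n\to0$ show that the power tends to one, uniformly over the $k$-banded alternatives with $\|\Sigma-\Sigma_0\|\ge(2+3\varepsilon)\|\Sigma_0\|\delta_n$. For $k=1$, the only growth conditions are $p\to\infty$ and $\log p=o(n)$.
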